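\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\boldc}{\mathbf{c}}
\newcommand{\boldu}{\mathbf{u}}
\newcommand{\boldv}{\mathbf{v}}
\newcommand{\boldw}{\mathbf{w}}
\newcommand{\boldx}{\mathbf{x}}
\newcommand{\boldy}{\mathbf{y}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_1}
\newcommand{\infnorm}[1]{\lVert #1 \rVert_\infty}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Coded Neurons Beyond the Parity Code --\\The Optimal Relative Distance}
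\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neuron can be protected from faulty synapses by encoding its input and adjusting its weights, with no decoding step. Raviv, Jain, Upadhyaya, Bruck, and Jiang showed that the parity code gives relative distance~$2/(n+1)$ to every binary neuron with~$n$ inputs, and asked for codes that do better.

We answer this question for every~$n$ and every bias~$\theta$: the parity code can be beaten if and only if~$|\theta|>n/2$. The improvement is obtained by explicit linear codes, and the converse holds for nonlinear codes as well. We also determine the optimal relative distance asymptotically, including the constant, for all biases. Its ratio to~$2/(n+1)$ tends to infinity as~$|\theta|/n$ tends to one.

Finally, for strongly biased neurons we show that distance~$d$ is attainable with~$O(d\log n)$ redundant bits, whereas replicating the parity code takes about~$(d/2-1)n$.
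\end{abstract}

\section{Introduction}\label{section:introduction}
When a Deep Neural Network (DNN) is built in hardware, some of its synapses may drop or invert the values they carry. Binarized networks~\cite{BNN}, whose weights and activations are~$\pm1$, are well suited to hardware, but one dropped value may change the output of a neuron.

The CodNN framework of Raviv et al.~\cite{CodNN} gives worst-case guarantees against such faults. The~$n$ inputs of a layer are encoded into~$m$ bits, and each neuron is replaced by a threshold gate over the codeword. A solution is judged by~$d/m$, where~$d$ is the~$\ell_1$-distance between the code and the hyperplane of the new gate. The main result of~\cite{CodNN} is that one parity bit gives~$d/m=2/(n+1)$ for all binary neurons. Two of the problems left open there are to exceed this value, and to find the trade-off between~$n$, $m$, and~$d$.

Later work surveyed the framework and studied average-case adversaries~\cite{RavivITW,Stabilization}. Function-correcting codes~\cite{FCC} and analog codes~\cite{Roth} protect related computations, but they use a decoder. To the best of our knowledge, the solutions of~\cite{CodNN} have not been improved, and no matching upper bound was known.

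In this paper we find the best relative distance~$\rho(n,\theta)$ that a joint code can give to the binary neurons of bias~$\theta$. It equals~$2/(n+1)$ for~$|\theta|\le n/2$, and is strictly larger for every~$|\theta|>n/2$. If~$|\theta|/n\to\alpha<1$, the gain over the parity code tends to an explicit number~$\Lambda(\alpha)$ (Table~\ref{table:gain}). If~$t=(n-1-|\theta|)/2$ is large but~$o(n)$, then~$\rho(n,\theta)$ is asymptotic to~$1/(et)$. For small~$t$ we also find the optimal length, up to a constant factor, for every distance.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$\alpha$ & $\le0.5$ & $0.6$ & $0.7$ & $0.8$ & $0.9$ & $0.99$\\ \hline
$\Lambda(\alpha)$ & $1$ & $1.16$ & $1.47$ & $2.05$ & $3.87$ & $36.97$\\ \hline
\end{tabular}
\caption{The limiting ratio between the optimal relative distance and that of the parity code, when $|\theta|/n\to\alpha$.}
\label{table:gain}
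\end{table}

Several of our tools are borrowed. Spectral upper bounds on margins appear in Forster et al.~\cite{Forster}, and Chattopadhyay and Mande~\cite{CM} use linear programming duality to relate the margin of a function of~$\boldx\oplus\boldw$ to a polynomial margin, up to a constant factor. Lemma~\ref{lemma:LP} adapts these ideas to coded neurons, together with the monomial sampling of Bruck and Smolensky~\cite{BS}. Testing Hamming distance by sparse random parities is due to Kushilevitz, Ostrovsky, and Rabani~\cite{KOR}. Our main contribution is the analysis of the resulting linear program, which yields the exact transition at~$n/2$ and the sharp constants, along with the bounds on the length.

Section~\ref{section:preliminaries} reduces the problem to one about Krawtchouk polynomials. Section~\ref{section:simple} gives two simple solutions that beat the parity code. The main result is stated and proved in Section~\ref{section:main}, and Section~\ref{section:length} deals with the length of the code.

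\section{Preliminaries}\label{section:preliminaries}
We keep the notation of~\cite{CodNN}. The field~$\bF_2$ is represented by~$\{\pm1\}$, the pointwise product is~$\oplus$, the number of~$(-1)$-entries of~$\boldx$ is~$w_H(\boldx)$, Hamming distance is~$d_H$, and~$\chi_\cS(\boldx)=\prod_{i\in\cS}x_i$. We set~$\sign(0)=1$ and~$0^0=1$. By Hoeffding's inequality, an average of~$m$ independent~$\pm1$ variables exceeds its mean by~$\delta$ or more with probability at most~$e^{-m\delta^2/2}$, and likewise in the other direction.

\subsection{Framework and problem definition}
A \textit{solution} for a nonconstant neuron~$\tau(\boldx)=\sign(\boldx\boldw^\top-\theta)$ consists of an encoder~$E:\bF_2^n\to\bF_2^m$, a vector~$\boldv\in\bR^m$, and a number~$\mu$, such that~$\sign(E(\boldx)\boldv^\top-\mu)=\tau(\boldx)$ for all~$\boldx$. The encoder is \textit{linear} if each of its entries is a monomial~$\chi_\cS$. The \textit{distance} of the solution is
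\begin{align*}
d=\min_{\boldx\in\bF_2^n}\frac{|E(\boldx)\boldv^\top-\mu|}{\infnorm{\boldv}},
\end{align*}
which is the~$\ell_1$-distance from the code to the hyperplane~\cite[Lemma~1]{CodNN}, and its \textit{relative distance} is~$d/m$.

An \textit{erasure} replaces an entry of~$E(\boldx)$ by zero, and an \textit{error} negates it. A solution is \textit{$r$-robust} if its output is correct under any~$a$ erasures and~$b$ errors with~$a+2b\le r$. These faults change~$E(\boldx)\boldv^\top$ by at most~$r\infnorm{\boldv}$, so distance~$d$ implies~$r$-robustness for all~$r<d$.

A neuron~$\tau_{\boldw,\theta}$ is \textit{binary} if~$\boldw\in\bF_2^n$. As in~\cite{CodNN}, we place~$\theta$ halfway between two consecutive values of~$\boldx\boldw^\top$, which does not change the neuron. Constant neurons are ignored, so throughout the paper
\begin{align*}
\theta\in\{-n+1,-n+3,\ldots,n-1\}.
\end{align*}
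The integer~$t\triangleq(n-1-|\theta|)/2$ is the \textit{radius} of the neuron, and~$\cU_\theta\triangleq\{\tau_{\boldw,\theta}\mid\boldw\in\bF_2^n\}$.

\textbf{Problem Definition:} Find the supremum~$\rho(n,\theta)$ of the numbers~$d/m$ for which a single encoder of length~$m$, linear or not, admits a solution of distance at least~$d$ for every neuron in~$\cU_\theta$.

The parity solution shows that~$\rho(n,\theta)\ge2/(n+1)$~\cite[Lemma~7]{CodNN}.\footnote{The Fourier solution of~\cite[Lemma~4]{CodNN} has length~$2^n-1$. Since the degree-one Fourier coefficients of~$\tau$ have magnitude~$\binom{n-1}{t}2^{1-n}$, its distance is at most~$2^{n-1}/\binom{n-1}{t}$, and it can beat the parity solution only if~$t=0$.} Since~$\tau_{\boldw,-\theta}=-\tau_{-\boldw,\theta}$, negating~$\boldv$ and~$\mu$ turns positive-distance solutions for~$\cU_\theta$ into solutions for~$\cU_{-\theta}$, with the same encoder and distance. We therefore assume~$\theta\ge0$ in all proofs concerning distance.

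\subsection{Relative distance and Krawtchouk polynomials}
Let~$N\triangleq n+1=2t+2+\theta$, and define
\begin{align*}
\bar\boldx=(\boldx,\chi_{[n]}(\boldx)),\qquad\bar\boldw=(\boldw,(-1)^t\chi_{[n]}(\boldw)).
\end{align*}
These are the codeword and the weight vector of the parity solution. The word~$\boldy=\bar\boldx\oplus\bar\boldw$ depends only on~$\boldu=\boldx\oplus\boldw$, and~$\boldu\mapsto\boldy(\boldu)$ is a bijection onto the words of~$\bF_2^N$ whose weight is congruent to~$t$ modulo~$2$. We have~$\tau(\boldx)=1$ if and only if~$w_H(\boldu)\le t$. Hence~$\tau(\boldx)=\pm1$ according to whether~$w_H(\boldy)\in\cK^\pm$, where
\begin{align*}
\cK^+&=\{t,t-2,\ldots\}\cap[0,N],\\
\cK^-&=\{t+2,t+4,\ldots\}\cap[0,N].
\end{align*}

For~$0\le j,k\le N$, let~$\kappa_j(k)$ be the average of~$\chi_\cS(\boldy)$ over the~$j$-subsets~$\cS\subseteq[N]$, for a fixed~$\boldy$ of weight~$k$. By symmetry, it is also the average over the words~$\boldy$ of weight~$k$, for a fixed~$j$-subset. These are the normalized Krawtchouk polynomials, and they satisfy~\cite[Ch.~5]{MS}
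\begin{align}
\sum_{j=0}^N\binom Nj\kappa_j(k)z^j&=(1-z)^k(1+z)^{N-k},\label{equation:generating}\\
(N-j)\kappa_{j+1}(k)&=(N-2k)\kappa_j(k)-j\kappa_{j-1}(k),\label{equation:recurrence}
\end{align}
as well as~$\kappa_{N-j}(k)=(-1)^k\kappa_j(k)$ and~$\kappa_j(N-k)=(-1)^j\kappa_j(k)$.

For a real vector~$\boldc=(c_0,\ldots,c_N)$ let~$f_\boldc=\sum_jc_j\kappa_j$, and for a pair~$\pi=(\pi^+,\pi^-)$ of probability distributions on~$\cK^+$ and~$\cK^-$, let
\begin{align*}
\gap(\boldc)&\triangleq\tfrac12\Big(\min_{k\in\cK^+}f_\boldc(k)-\max_{k\in\cK^-}f_\boldc(k)\Big),\\
\Delta_j(\pi)&\triangleq\tfrac12\big(\bE_{k\sim\pi^+}\kappa_j(k)-\bE_{k\sim\pi^-}\kappa_j(k)\big).
\end{align*}

\begin{lemma}\label{lemma:LP}
The number~$\rho=\rho(n,\theta)$ satisfies
\begin{align*}
\rho=\max_{\onenorm{\boldc}\le1}\gap(\boldc)=\min_\pi\max_j|\Delta_j(\pi)|.
\end{align*}
It is attained by a linear encoder, and for~$0<\epsilon<1$ a linear encoder of length~$\lceil2N/(\epsilon\rho)^2\rceil$ attains at least~$(1-\epsilon)\rho$. A linear encoder cannot exceed~$\rho$ even for a single neuron of~$\cU_\theta$.
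\end{lemma}

\begin{proof}
Since~$\gap(\boldc)=\min_\pi\sum_jc_j\Delta_j(\pi)$, the minimax theorem shows that the two expressions have a common value~$\rho^*$. Taking~$f_\boldc=\kappa_1$ gives~$\rho^*\ge2/N>0$. The maximization is a linear program with rational data, so it has a rational maximizer~$\boldc$, and~$\onenorm{\boldc}=1$ by homogeneity.

Draw~$j$ with probability~$|c_j|$, draw a uniform~$j$-subset~$\cS\subseteq[N]$, and let~$\sigma=\sign(c_j)$. Then~$\bE\,\sigma\chi_\cS(\boldy)=f_\boldc(w_H(\boldy))$. Given a list of~$m$ pairs~$(\cS_i,\sigma_i)$, put
\begin{align*}
E(\boldx)=(\chi_{\cS_i}(\bar\boldx))_{i=1}^m,\qquad\boldv=(\sigma_i\chi_{\cS_i}(\bar\boldw))_{i=1}^m.
\end{align*}
This encoder is linear and independent of~$\boldw$, and~$E(\boldx)\boldv^\top=\sum_i\sigma_i\chi_{\cS_i}(\boldy)$. Let~$\mu/m$ be the midpoint of~$\min_{\cK^+}f_\boldc$ and~$\max_{\cK^-}f_\boldc$. If each pair is listed in exact proportion to its probability, the relative distance is~$\rho^*$. If instead~$m\ge2N/(\epsilon\rho^*)^2$ pairs are drawn independently, then the probability that~$\frac1m\sum_i\sigma_i\chi_{\cS_i}(\boldy)$ deviates from its mean by~$\epsilon\rho^*$ for one of the~$2^n$ words~$\boldy$ is at most~$2^Ne^{-N}<1$. Hence some list gives relative distance at least~$(1-\epsilon)\rho^*$.

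Conversely, let~$\pi$ be a minimizer. Draw~$\boldu^\pm$ so that the weight of~$\boldy(\boldu^\pm)$ has distribution~$\pi^\pm$, and~$\boldy(\boldu^\pm)$ is uniform given its weight. For~$g:\bF_2^n\to\bR$ define
\begin{align*}
(Tg)(\boldw)=\tfrac12\bE\big[g(\boldu^+\oplus\boldw)-g(\boldu^-\oplus\boldw)\big].
\end{align*}
For~$\cS\subseteq[n]$ we have~$\chi_\cS(\boldu)=\chi_\cS(\boldy(\boldu))$, and thus~$T\chi_\cS=\Delta_{|\cS|}(\pi)\chi_\cS$. Consider a solution of distance~$d$ for~$\tau_{\boldw,\theta}$, scaled so that~$\infnorm{\boldv}=1$. The function~$E(\boldx)\boldv^\top-\mu$ is at least~$d$ at~$\boldu^+\oplus\boldw$ and at most~$-d$ at~$\boldu^-\oplus\boldw$. Denoting the entries of~$E$ by~$E_i$, we get
\begin{align}\label{equation:dual}
d\le\sum_{i=1}^mv_i\,(TE_i)(\boldw)\le\sum_{i=1}^m|(TE_i)(\boldw)|.
\end{align}
If~$E$ is linear, each term on the right is at most~$\rho^*$ for every~$\boldw$. For an arbitrary~$E$ and a uniform~$\boldw$, the Cauchy--Schwarz inequality and Parseval's identity give
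\begin{align*}
\bE_\boldw|(TE_i)(\boldw)|\le\Big(\sum_{\cS\subseteq[n]}\Delta_{|\cS|}(\pi)^2\hat E_i(\cS)^2\Big)^{1/2}\le\rho^*.
\end{align*}
Therefore~\eqref{equation:dual} gives~$d\le m\rho^*$ for some~$\boldw$.
\end{proof}

\section{Two Elementary Solutions}\label{section:simple}
\subsection{Robustness from pairwise products}
The \textit{quadratic encoder} lists~$t+2$ copies of~$\bar\boldx$, followed by the products~$\bar x_i\bar x_j$ for all~$1\le i<j\le N$. Its entries are monomials, so it encodes a linear code.

\begin{lemma}\label{lemma:quadratic}
For~$\theta\ge0$, the quadratic encoder has length $(n+1)(2n-\theta+3)/2$, and gives distance~$n+\theta+3$ to every neuron in~$\cU_\theta$.
\end{lemma}

\begin{proof}
The length is~$(t+2)N+\binom N2$, as stated. Assign the weight~$\bar w_i$ to each copy of~$\bar x_i$, and the weight~$\bar w_i\bar w_j$ to~$\bar x_i\bar x_j$. With~$Z=\sum_iy_i$ we have
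\begin{align*}
E(\boldx)\boldv^\top=F(Z)\triangleq(t+2)Z+\tfrac12(Z^2-N).
\end{align*}
The convex parabola~$F$ has its vertex at~$-(t+2)$, which is the midpoint of~$[-N,\theta-2]$. If~$\tau(\boldx)=-1$ then~$Z$ lies in this interval, so~$F(Z)\le F(\theta-2)$. If~$\tau(\boldx)=1$ then~$Z\ge\theta+2$, so~$F(Z)\ge F(\theta+2)$. Placing~$\mu$ halfway between these values gives distance
\begin{align*}
\tfrac12\big(F(\theta+2)-F(\theta-2)\big)=2(t+2)+2\theta=n+\theta+3,
\end{align*}
as claimed.
\end{proof}

\subsection{Robustness from random parities}
The second solution applies the test of~\cite{KOR} to the word~$\boldy$. Define
\begin{align*}
\gamma_t\triangleq\max_{0\le q\le1}\frac{q^t-q^{t+2}}{2}=\frac{1}{t+2}\left(\frac{t}{t+2}\right)^{t/2}.
\end{align*}

\begin{lemma}\label{lemma:random}
We have~$\rho(n,\theta)\ge\gamma_t\ge\frac{1}{e(t+1)}$.
\end{lemma}

\begin{proof}
Let~$\cS$ contain each element of~$[N]$ independently with probability~$(1-q)/2$, and let~$c_j=\Pr(|\cS|=j)$. For~$\boldy$ of weight~$k$,
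\begin{align}\label{equation:qk}
f_\boldc(k)=\bE\,\chi_\cS(\boldy)=q^k.
\end{align}
Thus~$\gap(\boldc)=(q^t-q^{t+2})/2$, and Lemma~\ref{lemma:LP} gives the first inequality. For the second, take~$q=e^{-1/(t+1)}$, for which the gap is~$e^{-1}\sinh\frac1{t+1}$.
\end{proof}

\begin{example}
For~$n=7$ and~$\theta=4$, Lemma~\ref{lemma:quadratic} gives relative distance~$14/52$, against~$1/4$ for the parity code. For~$n=999$ and~$\theta=900$, Lemma~\ref{lemma:random} gives more than~$1/136$, against~$1/500$.
\end{example}

\section{The Optimal Relative Distance}\label{section:main}
For~$0\le\alpha<1$, let~$h=\lfloor1/(1-\alpha)\rfloor$ and~$a_j=j\alpha^{j-1}$. The sequence~$a_1,a_2,\ldots$ is nondecreasing up to~$a_h$ and nonincreasing afterwards. If~$h$ is odd let~$\Lambda(\alpha)\triangleq a_h$. If~$h$ is even let
\begin{align}
\Lambda(\alpha)&\triangleq\max_{i\in\{1,3,\ldots,h+1\}}\big(\lambda_ia_h+(1-\lambda_i)a_i\big),\mbox{ where}\label{equation:Lambda}\\
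\lambda_i&=\frac{1+\alpha^i}{2+\alpha^i-\alpha^h}.\nonumber
\end{align}
The following is our main result.

\begin{theorem}\label{theorem:main}
Let~$t=(n-1-|\theta|)/2$.
\begin{enumerate}
\item[(a)] If~$|\theta|\le n/2$ then~$\rho(n,\theta)=2/(n+1)$. Otherwise,
\begin{align*}
\rho(n,\theta)\ge\frac{2}{n+1}\cdot\frac{n+|\theta|+3}{2n-|\theta|+3}>\frac{2}{n+1}.
\end{align*}
\item[(b)] For all~$n$ and~$\theta$ we have~$\frac{1}{e(t+1)}\le\rho(n,\theta)\le\frac{1}{t+1}$.
\item[(c)] If~$n\to\infty$ and~$|\theta|/n\to\alpha<1$, then
\begin{align*}
\rho(n,\theta)=(\Lambda(\alpha)+o(1))\cdot\frac{2}{n+1}.
\end{align*}
\item[(d)] If~$n\to\infty$ and~$|\theta|/n\to1$, then
\begin{align*}
\rho(n,\theta)=(1+o(1))\gamma_t.
\end{align*}
\end{enumerate}
Linear codes attain~$\rho(n,\theta)$, and they attain~$(1-\epsilon)\rho(n,\theta)$ at length~$O(n(t+1)^2/\epsilon^2)$.
\end{theorem}

The lower bounds in~(a) and~(b) are given by the parity solution and by Lemmas~\ref{lemma:quadratic} and~\ref{lemma:random}. The last sentence follows from Lemma~\ref{lemma:LP} and~(b). The remaining claims are proved in the next two subsections.

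\subsection{When the parity code is optimal}
If~$\pi^+$ and~$\pi^-$ are concentrated on~$t$ and~$t+2$, then~$\Delta_j(\pi)$ equals
\begin{align*}
\phi_j\triangleq\tfrac12\big(\kappa_j(t)-\kappa_j(t+2)\big),
\end{align*}
and hence~$\rho(n,\theta)\le\max_j|\phi_j|$. By~\eqref{equation:generating},
\begin{align*}
\sum_j\binom Nj\phi_jz^j=2z(1-z^2)^t(1+z)^{N-2-2t}.
\end{align*}
Write~$\preceq$ for coefficientwise inequality of polynomials. It is preserved under multiplication by a polynomial with nonnegative coefficients. With~$G_{N,t}\triangleq z(1+z^2)^t(1+z)^{N-2-2t}$, the triangle inequality gives
\begin{align}\label{equation:majorant}
\sum_j\binom Nj|\phi_j|z^j\preceq2G_{N,t}.
\end{align}

\begin{lemma}\label{lemma:coefficients}
If~$2t+2\le N\le4t+3$, then~$N\cdot G_{N,t}\preceq(1+z)^N$.
\end{lemma}

\begin{proof}
Since~$1+z^2\preceq(1+z)^2$, it is enough to consider the smallest admissible value~$t=\lfloor N/4\rfloor$. Denote the corresponding polynomial by~$G_N$. The claim holds by inspection for
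\begin{gather*}
G_2=z,\qquad G_3=z+z^2,\qquad G_4=z+z^3,\\
G_5=z+z^2+z^3+z^4,\\
G_6=z+2z^2+2z^3+2z^4+z^5.
\end{gather*}
For~$N\ge7$ we have~$G_N=B\cdot G_{N-4}$, where
\begin{align*}
B&=(1+z^2)(1+z)^2=1+2z+2z^2+2z^3+z^4\\
&=(1+z)^4-2z(1+z)^2.
\end{align*}
As~$G_{N-4}$ has no constant term, induction gives $(N-4)G_{N-4}\preceq(1+z)^{N-4}-1$. Multiplying by~$B$,
\begin{align*}
(N-4)G_N\preceq(1+z)^N-2z(1+z)^{N-2}-B.
\end{align*}
The coefficients of~$z^j$ and~$z^{N-j}$ in~$G_N$ are equal, and they vanish for~$j=0$. So it suffices to show for~$1\le j\le N/2$ that
\begin{align}\label{equation:step}
2\binom{N-2}{j-1}+B_j\ge\frac4N\binom Nj,
\end{align}
where~$B_j$ is the coefficient of~$z^j$ in~$B$.
\begin{itemize}
\item[] \textbf{Case 1:} If~$j=1$, both sides of~\eqref{equation:step} equal~$4$.
\item[] \textbf{Case 2:} If~$j=2$, both sides equal~$2(N-1)$.
\item[] \textbf{Case 3:} If~$j\ge3$, then~$j(N-j)\ge3(N-3)\ge2(N-1)$, and~\eqref{equation:step} follows from~$\binom{N-2}{j-1}=\frac{j(N-j)}{N(N-1)}\binom Nj$.\qedhere
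\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(a),(b)]
The condition~$0\le\theta\le n/2$ is equivalent to~$2t+2\le N\le4t+3$. Under it, \eqref{equation:majorant} and Lemma~\ref{lemma:coefficients} give
\begin{align}\label{equation:phiBound}
|\phi_j|\le2/N\quad\mbox{for all }j,
\end{align}
which proves~(a). For any~$\theta\ge0$, apply Lemma~\ref{lemma:coefficients} at length~$2t+2$ and multiply by~$(1+z)^\theta$. This gives~$(2t+2)G_{N,t}\preceq(1+z)^N$, so~$|\phi_j|\le1/(t+1)$ for all~$j$, which proves~(b).
\end{proof}

For every~$n$, one of~$\theta=0$ and~$\theta=1$ is admissible and is at most~$n/2$. Thus no encoder beats~$2/(n+1)$ on all binary neurons at once. Moreover, for~$|\theta|\le n/2$ and even~$d$, the shortest joint encoder of distance~$d$ for~$\cU_\theta$ has length exactly~$d(n+1)/2$, which is attained by~$d/2$ copies of the parity code.

\subsection{The gain over the parity code}
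Suppose that~$n\to\infty$ and~$\theta/n\to\alpha<1$, and write~$\Lambda=\Lambda(\alpha)$ and~$\xi_k=1-2k/N$. By~\eqref{equation:recurrence} and induction, for fixed~$j$ the value~$\kappa_j(k)$ is a polynomial of degree~$j$ in~$\xi_k$, whose coefficients tend to those of~$\xi^j$. These polynomials and their derivatives therefore converge uniformly on~$[-1,1]$. Also, $\xi_t$ and~$\xi_{t+2}$ tend to~$\alpha$, and differ by~$4/N$.

Let~$b_j=\alpha^j-(-1)^j$. For even~$h$ and odd~$i$, the number~$\lambda_i\in(0,1)$ was chosen so that
\begin{align}\label{equation:balance}
\lambda_ib_h+(1-\lambda_i)b_i=0.
\end{align}
The next two lemmas prove Theorem~\ref{theorem:main}(c).

\begin{lemma}\label{lemma:primal}
We have~$\liminf\frac N2\rho(n,\theta)\ge\Lambda$.
\end{lemma}

\begin{proof}
Let~$Q(\xi)=\xi^h$ if~$h$ is odd. If~$h$ is even let~$Q(\xi)=\lambda\xi^h+(1-\lambda)\xi^i$, where~$i$ attains the maximum in~\eqref{equation:Lambda} and~$\lambda=\lambda_i$. In both cases~$Q'(\alpha)=\Lambda$. We claim that
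\begin{align}\label{equation:separates}
Q\le Q(\alpha)\mbox{ on }[-1,\alpha],\quad Q\ge Q(\alpha)\mbox{ on }[\alpha,1].
\end{align}
For odd~$h$ this is clear. For even~$h$, the polynomial~$Q$ increases on~$[0,1]$, and~\eqref{equation:balance} says that~$2\lambda-1=Q(-1)=Q(\alpha)>0$. It remains to show that~$Q(-x)\le Q(-1)$ for~$x\in[0,1]$. If~$i<h$, then
\begin{align*}
Q(-x)=x^i\big(\lambda x^{h-i}-(1-\lambda)\big)\le x^i(2\lambda-1)\le Q(-1).
\end{align*}
If~$i=h+1$, note that~$\alpha\ge1-1/h$ implies~$\alpha\ge1/2$ and~$\alpha^h\ge1/4$. Hence
\begin{align*}
\frac{\lambda}{1-\lambda}=\frac{1+\alpha^{h+1}}{1-\alpha^h}\ge\frac32\ge\frac{h+1}{h},
\end{align*}
so~$Q(-x)=\lambda x^h-(1-\lambda)x^{h+1}$ is nondecreasing on~$[0,1]$. This proves~\eqref{equation:separates}.

Fix~$0<\epsilon<1$, and let~$\boldc$ be the coefficient vector of~$R(\xi)=(1-\epsilon)Q(\xi)+\epsilon\xi$. Then~$\onenorm{\boldc}=1$ and~$f_\boldc(k)=R_N(\xi_k)$, where~$R_N\to R$ and~$R_N'\to R'$ uniformly. Since~$R'(\alpha)>0$, there is a fixed interval around~$\alpha$ on which~$R_N$ increases for all large~$N$. Outside this interval, \eqref{equation:separates} shows that~$R(\xi)-R(\alpha)$ has the sign of~$\xi-\alpha$ and is bounded away from zero. So for large~$N$, the minimum of~$f_\boldc$ on~$\cK^+$ is at~$t$, and its maximum on~$\cK^-$ is at~$t+2$. By the mean value theorem,
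\begin{align*}
\tfrac N2\gap(\boldc)=\tfrac N4\big(R_N(\xi_t)-R_N(\xi_{t+2})\big)\to(1-\epsilon)\Lambda+\epsilon.
\end{align*}
Now apply Lemma~\ref{lemma:LP} and let~$\epsilon\to0$.
\end{proof}

For even~$h$, the monomial~$\xi^h$ has the largest slope at~$\alpha$, but it misclassifies inputs near~$-\boldw$. To obtain a matching upper bound, we move a small part of~$\pi^-$ to these inputs.

\begin{lemma}\label{lemma:dual}
We have~$\limsup\frac N2\rho(n,\theta)\le\Lambda$.
\end{lemma}

\begin{proof}
Let~$\eta=0$ if~$h$ is odd, and~$\eta=(a_h-\Lambda)/(1-\alpha^h)\ge0$ if~$h$ is even. We first show that
\begin{align}\label{equation:eta}
\eta\le\tfrac13,\quad\mbox{and}\quad a_j+\eta b_j\le\Lambda\mbox{ for all }j\ge1.
\end{align}
For odd~$h$ this holds since~$a_h$ is the largest~$a_j$. Let~$h$ be even, so that~$a_h+\eta b_h=\Lambda$. For odd~$i\le h+1$, \eqref{equation:balance} gives
\begin{align*}
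\lambda_i\Lambda+(1-\lambda_i)(a_i+\eta b_i)=\lambda_ia_h+(1-\lambda_i)a_i\le\Lambda,
\end{align*}
and hence~$a_i+\eta b_i\le\Lambda$. Every remaining~$j$ satisfies~$a_j\le a_{j'}$ and~$b_j\le b_{j'}$ for an index~$j'$ that was already treated: take~$j'=j+1$ for even~$j<h$, take~$j'=h$ for even~$j>h$, and take~$j'=h+1$ for odd~$j>h+1$. Finally, $b_{h-1}\ge1$ and~$\alpha<h/(h+1)$, so
\begin{align*}
\eta\le\Lambda-a_{h-1}&\le a_h-a_{h-1}\\
&=\alpha^{h-2}(h\alpha-h+1)\le\tfrac{1}{h+1}\le\tfrac13.
\end{align*}
This proves~\eqref{equation:eta}, and the case~$j=1$ shows that~$\Lambda\ge1$.

Let~$k^*=\max\cK^-\in\{N-1,N\}$. Let~$\pi^+$ be concentrated on~$t$, and let~$\pi^-$ give mass~$4\eta/N$ to~$k^*$ and the rest to~$t+2$. Then
\begin{align}\label{equation:threeLayers}
\tfrac N2\Delta_j(\pi)=\tfrac N2\phi_j+\eta\big(\kappa_j(t+2)-\kappa_j(k^*)\big).
\end{align}
Since~$\Delta_0=0$ and~$\Delta_{N-j}=(-1)^t\Delta_j$, we may assume that~$1\le j\le N/2$. For each fixed~$j$, the right side of~\eqref{equation:threeLayers} tends to~$a_j+\eta b_j$, which lies in~$[-1/3,\Lambda]$.

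To handle large~$j$, put~$p=j/N\le1/2$, evaluate~\eqref{equation:majorant} at~$z=p/(1-p)$, and divide by~$(1+z)^N$. Keeping one term on the left,
\begin{align*}
\binom Njp^j(1-p)^{N-j}|\phi_j|&\le2p(1-p)\big(1-2p(1-p)\big)^t\\
&\le2pe^{-pt}.
\end{align*}
The factor multiplying~$|\phi_j|$ is at least~$(8Np(1-p))^{-1/2}$~\cite[Ch.~10, Lemma~7]{MS}, and therefore
\begin{align*}
\tfrac N2|\phi_j|\le j\sqrt{8j}\,e^{-jt/N}.
\end{align*}
As~$t/N\to(1-\alpha)/2>0$, there is a constant~$J$ such that this is at most~$1/3$ for all large~$N$ and all~$J\le j\le N/2$. For these~$j$, the absolute value of~\eqref{equation:threeLayers} is at most~$1/3+2\eta\le1\le\Lambda$. Thus~$\frac N2\max_j|\Delta_j(\pi)|\le\Lambda+o(1)$, and Lemma~\ref{lemma:LP} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(d)]
Here~$t=o(n)$, and by Lemma~\ref{lemma:random} only the upper bound is needed. Passing to subsequences, we may assume that~$t$ is constant or that~$t\to\infty$.

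Suppose that~$t$ is constant. The number~$\kappa_j(k)$ is the expected product of~$k$ entries drawn without replacement from a word of weight~$j$. Drawing with replacement gives~$q^k$, where~$q=1-2j/N$, and repeats a position with probability at most~$k^2/(2N)$. So~$|\kappa_j(k)-q^k|\le k^2/N$, and uniformly in~$j$,
\begin{align*}
|\phi_j|\le\tfrac12|q|^t(1-q^2)+(t+2)^2/N\le\gamma_t+o(1).
\end{align*}

Suppose that~$t\to\infty$. For a given radius~$t$, the optimum~$\rho$ is nonincreasing in~$n\ge2t+1$, because fixing the last entries of~$\boldx$ and~$\boldw$ to~$1$ turns an encoder for~$n+1$ inputs into one for~$n$ inputs. Fix an integer~$h\ge2$, and let~$n'=2h(t+1)-1$, which is eventually smaller than~$n$. The bias~$\theta'$ of radius~$t$ on~$n'$ inputs satisfies~$\theta'/n'\to1-1/h$. Part~(c) and the inequality~$\Lambda\le a_h$ give
\begin{align*}
\rho(n,\theta)\le\rho(n',\theta')\le\frac{(1-1/h)^{h-1}+o(1)}{t+1}.
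\end{align*}
Since~$h$ is arbitrary, $\rho(n,\theta)\le\frac{1+o(1)}{e(t+1)}\le(1+o(1))\gamma_t$.
\end{proof}

\subsection{Neurons with integer weights}
The generalized parity solution of~\cite[Theorem~2]{CodNN} has relative distance~$2/(\nu+1)$ for a neuron with integer weights and~$\onenorm{\boldw}=\nu$. Our codes improve it in the same way. Since~$\boldx\boldw^\top\equiv\nu\pmod2$, the bias of such a nonconstant neuron can be taken in~$\{-\nu+1,-\nu+3,\ldots,\nu-1\}$.

\begin{corollary}
Every such neuron has a linear solution of relative distance at least~$\rho(\nu,\theta)$. This is at least~$\frac{2}{e(\nu+1-|\theta|)}$, and it exceeds~$2/(\nu+1)$ whenever~$|\theta|>\nu/2$.
\end{corollary}

\begin{proof}
As in~\cite{CodNN}, repeat each~$x_i$ exactly~$|w_i|$ times. The neuron becomes a binary neuron of bias~$\theta$ on the resulting~$\nu$ bits. Encode these bits by an optimal linear encoder from Theorem~\ref{theorem:main}.
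\end{proof}

\section{Robustness and Redundancy}\label{section:length}
\subsection{Large distance from few redundant bits}
The codes above may be much longer than~$n$. For neurons of small radius, a short extension of the parity code already gives a large distance. The added bits separate the inputs that are fairly close to~$\boldw$, and their weights are small enough for the original~$N$ bits to decide all other inputs.

\begin{theorem}\label{theorem:short}
For all positive integers~$n$, $s$, and~$d$, there is a linear encoder that consists of~$\bar\boldx$ and
\begin{align*}
\ell=O\big(s^3\log N+sd+\min\{n,\,sd\log N\}\big)
\end{align*}
further bits, and gives distance at least~$d$ to every binary neuron of radius less than~$s$. It gives distance at least~$2$ to all other binary neurons.
\end{theorem}

\begin{proof}
The last claim follows from the parity solution, by assigning weight zero to the added bits. Let~$q=e^{-1/s}$, $\delta=1/(6s)$, and~$M=6sd$. Draw~$\ell\ge M$ independent sets~$\cS_i\subseteq[N]$ as in Lemma~\ref{lemma:random}, and let~$A(\boldy)=\frac1\ell\sum_i\chi_{\cS_i}(\boldy)$. We require that every~$\boldy\in\bF_2^N$, of weight~$k$, satisfy
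\begin{align}
|A(\boldy)-q^k|&\le\delta&&\mbox{if }k\le2s,\label{equation:near}\\
A(\boldy)&\le1/5&&\mbox{if }2s<k\le5sd.\label{equation:middle}
\end{align}
By~\eqref{equation:qk} and Hoeffding's inequality, \eqref{equation:near} fails for a given word with probability at most~$2e^{-\ell/(72s^2)}$, and it concerns at most~$(N+1)^{2s}$ words. In~\eqref{equation:middle} the mean is at most~$e^{-2}<1/5-1/16$, so it fails for a given word with probability at most~$e^{-\ell/512}$, and it concerns at most~$\min\{2^N,(N+1)^{5sd}\}$ words. By the union bound, suitable sets exist for some~$\ell$ of the stated order. Fix them, and let~$E(\boldx)=(\bar\boldx,(\chi_{\cS_i}(\bar\boldx))_{i=1}^\ell)$.

Consider a neuron of radius~$t<s$, and let~$\beta=(q^t+q^{t+2})/2$. Then~$\beta\ge q^{t+1}\ge1/e$, so~$\beta-\delta\ge1/5$. Moreover,
\begin{align*}
\tfrac12(q^t-q^{t+2})=q^{t+1}\sinh\tfrac1s\ge\tfrac1{es}\ge2\delta.
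\end{align*}
Hence~\eqref{equation:near} and~\eqref{equation:middle} give~$A(\boldy)\ge\beta+\delta$ for~$k\le t$, and~$A(\boldy)\le\beta-\delta$ for~$t+2\le k\le5sd$. Let
\begin{align*}
\boldv=\big(\bar\boldw,(\tfrac M\ell\chi_{\cS_i}(\bar\boldw))_{i=1}^\ell\big),\qquad\mu=\theta+M\beta.
\end{align*}
Then~$\infnorm{\boldv}=1$, and for~$\boldy=\bar\boldx\oplus\bar\boldw$ of weight~$k$,
\begin{align*}
E(\boldx)\boldv^\top-\mu=2(t+1-k)+M(A(\boldy)-\beta).
\end{align*}
This is at least~$M\delta=d$ if~$k\le t$, and at most~$-d$ if~$t+2\le k\le5sd$. If~$k>5sd$, it is at most~$2s-10sd+M\le-d$.
\end{proof}

When~$(s^3+sd)\log n=o(n)$, this encoder has length~$n+o(n)$. It then retains the relative distance of the parity code for all binary neurons, up to a factor~$1-o(1)$, and makes those of radius less than~$s$ $(d-1)$-robust. The next lemma gives matching lower bounds.

\begin{lemma}\label{lemma:lengthLower}
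If an encoder of length~$m$ gives distance at least~$d$ to all of~$\cU_\theta$, where~$d$ is a positive integer, then~$m\ge(t+1)d$ and~$2^{m-n}\ge\sum_{i<d/2}\binom mi$.
\end{lemma}

\begin{proof}
The first bound is Theorem~\ref{theorem:main}(b). For the second, let~$\boldx\ne\boldx'$. If~$d_H(\boldx,\boldx')>t$ let~$\boldw=\boldx$. Otherwise~$\boldx$ and~$\boldx'$ agree in at least~$n-t>t$ entries, and we obtain~$\boldw$ from~$\boldx$ by negating~$t$ of them. In both cases~$\tau_{\boldw,\theta}$ separates~$\boldx$ from~$\boldx'$, so
\begin{align*}
2d\le\frac{(E(\boldx)-E(\boldx'))\boldv^\top}{\infnorm{\boldv}}\le2d_H(E(\boldx),E(\boldx')).
\end{align*}
The claim is now the sphere-packing bound.
\end{proof}

Taking~$s=t+1$ in Theorem~\ref{theorem:short}, we conclude that if~$t^3\log n=O(n)$, then the optimal length for~$\cU_\theta$ is~$\Theta(n+(t+1)d)$ for every~$d$. If~$t$ is fixed and~$3\le d\le\sqrt n$, then the optimal redundancy~$m-n$ is~$\Theta(d\log n)$.

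\subsection{A converse for erasures}
When the entries of~$\boldv$ differ in magnitude, a solution may tolerate more faults than its distance guarantees. For linear codes, the bound of Theorem~\ref{theorem:main}(b) nevertheless applies to robustness itself.

\begin{theorem}\label{theorem:erasures}
If a linear solution of length~$m$ for a binary neuron of radius~$t$ tolerates every set of at most~$r\ge1$ erasures, then~$m>r(t+1)$.
\end{theorem}

\begin{proof}
Fix~$|\theta|$ of the inputs so that they contribute exactly~$\theta$ to~$\boldx\boldw^\top$. This reduces the claim to~$n=2t+1$ and~$\theta=0$. After absorbing signs into~$\boldv$, the coded neuron is~$\sign(\sum_iv_i\chi_{\cS_i}(\boldu)-\mu)$, and it computes the majority of~$\boldu$. Let~$\cI$ be the set of indices with~$|\cS_i|$ odd and~$v_i\ne0$, and let~$W=\sum_{i\in\cI}|v_i|$.

For~$\boldu$ with positive majority, let~$Z=\sum_{i\in\cI}v_i\chi_{\cS_i}(\boldu)$, and let~$P$ be the number of positive terms in this sum. These terms add up to~$(W+Z)/2$. Let~$L$ be the sum of the~$\min\{r,P\}$ largest of them, and erase their positions both at~$\boldu$ and at~$-\boldu$. Passing from~$\boldu$ to~$-\boldu$ negates the terms in~$\cI$ and preserves all others, and the output must change from~$1$ to~$-1$. Hence~$Z-L>0$. This forces~$P>r$, and so~$Z>L\ge\frac rP\cdot\frac{W+Z}2$, that is,
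\begin{align}\label{equation:pointwise}
2P>r(1+W/Z).
\end{align}

Now draw~$\boldu$ so that~$\boldy(\boldu)$ is a uniform word of weight~$t$, and let~$\rho=1/(t+1)=2/N$. Since~$t+2=N-t$, for odd~$j$ we have~$\kappa_j(t)=\phi_j$. Thus~\eqref{equation:phiBound} gives~$|\bE\,\chi_{\cS_i}(\boldu)|\le\rho$ for all~$i\in\cI$. It follows that~$\bE Z\le\rho W$ and~$2\,\bE P\le m(1+\rho)$. Taking expectations in~\eqref{equation:pointwise} and using Jensen's inequality, we get~$m(1+\rho)>r(1+1/\rho)$, and hence~$m>r/\rho$.
\end{proof}

For odd~$n$, $\ell$ copies of the parity code have length~$\ell(n+1)$ and are~$(2\ell-1)$-robust. By Theorem~\ref{theorem:erasures}, no linear code of this length makes a neuron of bias zero~$2\ell$-robust.

\section{Discussion and Future Research}
The best relative distance for binary neurons is governed by their radius rather than by their number of inputs. This settles the second open problem of~\cite{CodNN}: the parity code is optimal for~$|\theta|\le n/2$, and for no other bias. Their fourth problem, on the trade-off between~$n$, $m$, and~$d$, is solved here for binary neurons only in part: exactly for~$|\theta|\le n/2$ and even~$d$, and up to constant factors for small radius. The following questions remain.
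\begin{enumerate}
\item For~$|\theta|>n/2$, Lemma~\ref{lemma:LP} gives~$\rho(n,\theta)$ as the value of a linear program with~$O(n)$ variables and constraints. Is there a closed form for every finite~$n$?
\item The encoders of Theorem~\ref{theorem:short} are found by a probabilistic argument. Can they be made explicit?
\item What is the optimal length for a given distance when the radius lies between~$(n/\log n)^{1/3}$ and~$n/4$?
\item Does Theorem~\ref{theorem:erasures} hold for nonlinear joint encoders of~$\cU_\theta$?
\end{enumerate}

\end{document}
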